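# Bandit Problems with Uneven Side Observations: The Optimal Inferior Sampling Time for Every Side Process

Claude

*Autonomous unpublished manuscript*

***Abstract*— Wang, Kulkarni and Poor found the optimal inferior sampling time of a two-armed bandit with a finite parameter set under four restrictions: the side observations take finitely many values, they recur evenly, their law does not depend on the parameters, and a certain game has a saddle point. This paper removes all four. For every side process, the achievable inferior sampling times are shown to coincide, up to $o(\log t)$, with the costs of a linear covering problem in which no rewards are observed. One rule attains the optimal constant at all configurations without ties, and has bounded inferior sampling time wherever myopic play is sufficiently informative. The constant is computed for several uneven processes. When the side observation is driven by a planar random walk, the Lai–Robbins constant is multiplied by $\pi/(\pi+a)$, where $a$ is a Kullback–Leibler number.**

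## I. INTRODUCTION

A player facing several slot machines must keep trying apparently inferior ones to rule out the possibility that they are better. Lai and Robbins [1] showed that a rule which performs well at every parameter generally needs order $\log t$ such pulls by time $t$, and they identified the constant. When the arms share parameters, the constant is the value of a linear program [2], [3].

In the model of Woodroofe [4], the player sees a side observation $X_t$ before each pull. Wang, Kulkarni and Poor treated i.i.d. side observations in [5] and more general ones in [6], [7]. Their main result, Theorem 7.2 of [6], concerns two arms and a finite parameter set. It assumes that $X_t$ takes finitely many values, that the law of $\{X_\tau\}$ does not depend on the parameters, that each value recurs within bounded expected time after every stopping time, and that a game has a saddle point. One rule then has bounded inferior sampling time if the best arm varies with $X_t$, and meets a $\log t$ lower bound otherwise.

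Later work has greatly enlarged the class of reward models. Exact constants are known for structured bandits [8], linear contextual bandits [9], [10], and general decision problems [11], [12]. For finite families, [13] combines bounded regret with optimality up to a constant factor. The contexts in these works, when present, are i.i.d., and the chains in [3] are uniformly recurrent. Free observations of the arms are also known to offset the $\log t$ term [14], [15]. To our knowledge, no earlier result gives the exact optimum for a general side process.

Without evenness, a single static program no longer suffices. Free information may arrive too late to be useful, and cheap information may have to be bought long before it is needed. The side sequence may also supply part of the required evidence by itself. Our results account for all three effects.

1) **Arbitrary Side Processes:** With no assumption on the laws of $\{X_\tau\}$, we characterize all achievable inferior sampling times up to $o(\log t)$. The problem separates across configurations, and the optimal constants are attained simultaneously.
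2) **Steady Rates:** If the relevant quantities grow steadily in $\log t$, the constant is the value of a finite program with capacities. This recovers Theorem 7.2 of [6].
3) **Two Side Values:** If the best arm changes between two side values, the optimum has a closed form for every side process whose law does not depend on the parameters. We evaluate it for a planar random walk.
4) **Bursts:** If the more informative value comes in bursts, we find the optimal constant and show that there may be no rule that is optimal at all horizons.

Sections II and III give the model and the covering problem. Section IV contains the main theorem, and Sections V through VII treat the three special cases. Proofs are in the appendices.

## II. GENERAL FORMULATION

There are $m$ arms and a finite set $\mathcal C$ of configurations. Under $C\in\mathcal C$, the side sequence $\{X_\tau\}$ has an arbitrary law $G_C$ and takes values in a measurable space $\mathbf X$. Given the whole side sequence, the rewards are independent. The reward $Y_t^i$ of arm $i$ has a jointly measurable density $f_C(\cdot|X_t,i)$ with finite mean.

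The player knows these families but not $C$. A rule chooses the arm $\phi_t$ from $X_1,\dots,X_t$, its earlier pulls and rewards, and independent randomization. An arm is *inferior* at $x$ if another arm has a larger mean there.

TABLE I: GLOSSARY

| Notation | Description |
|---|---|
| $M_C(x)$ | The best arm at $x$ under $C$, with ties broken by index. |
| $T_{inf}(t)$ | The number of inferior pulls up to time $t$. |
| $N_x(t)$ | The number of $s\le t$ with $X_s=x$. |
| $I(C,C'\mid x,i)$ | The Kullback–Leibler (K-L) number of $f_C(\cdot\mid x,i)$ relative to $f_{C'}(\cdot\mid x,i)$. |

*Definition 2.1 (Uniformly Good Rules):* A rule is uniformly good if $\mathsf E_C T_{inf}(t)=o(t^\alpha)$ for every $C$ and every $\alpha>0$.

Call $C$ *regular* if its best arm is unique at each $x$, as the notation of [6] presupposes. Our optimality statements concern regular configurations, but $\mathcal C$ may contain others.

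The following two conditions are assumed throughout. They involve only the rewards.

- *Comparable information (U1):* There are constants $0<\underline I\le\bar I<\infty$ such that, for all $x$ and $C\ne C'$,
$$\frac1m\sum_i I(C,C'|x,i)\ge\underline I,\qquad \max_i I(C,C'|x,i)\le\bar I .$$
- *Uniform lower tails (U2):* For each $\epsilon\in(0,1)$ there is $\lambda\in(0,1)$ such that, for all $C,C',x,i$,
$$\int f_C(y|x,i)^{1-\lambda}f_{C'}(y|x,i)^{\lambda}\,dy\le e^{-\lambda(1-\epsilon)I(C,C'|x,i)}.$$

Here $dy$ denotes the dominating measure. For finite $\mathbf X$, U2 follows from U1, since the Rényi divergence of order $1-\lambda$ tends to the K-L number as $\lambda\downarrow0$. For Gaussian rewards with known variances, U2 holds on any $\mathbf X$ with $\lambda=\epsilon$.

By the *two-armed model* we mean the reward model of [6]. There $\mathbf X$ and $\Theta$ are finite, $\mathcal C=\Theta^2$, and arm $i$ has law $H_{\theta_i}(\cdot|x)$ with mean $\mu_{\theta_i}(x)$. The K-L numbers $I(\theta,\theta'|x)$ are positive and finite for $\theta\ne\theta'$. This model satisfies U1 and U2.

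## III. ESSENTIAL QUANTITIES

Fix $C\neq C'$. Let $g^C_t$ be the density of $(X_1,\dots,X_t)$ under $C$, relative to a measure dominating all configurations. Put
$$w_t(C,C')=\min\{1,\,g_t^{C'}/g_t^C\},\qquad \chi_t(C,C')=1\{M_C(X_t)\text{ is inferior at }X_t\text{ under }C'\},$$
with $w_t=1$ when $g^C_t=0$. If the side law does not depend on the configuration, then $w_t\equiv1$.

*Definition 3.1 (Demand):* The demand of $C$ against $C'$ is
$$d_t(C,C')=\log\bigl(1+S_t(C,C')\bigr),\qquad S_t(C,C')=\sum_{s\le t}\chi_s(C,C')\,w_s(C,C').$$

Thus $S_t$ counts the rounds in which trusting $C$ would be a mistake under $C'$, discounted by the evidence in the side sequence. Always $0\le d_t\le\log(1+t)$.

*Definition 3.2 (Plans):* A plan for $C$ is a sequence of probability vectors $p_t$ on the arms, where $p_t$ is a measurable function of $X_1,\dots,X_t$ only. Its *cost*, *information* and *shortfall* are
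$$n_t=\sum_{s\le t}\bigl(1-p_s(M_C(X_s))\bigr),\qquad Z_t(C')=\sum_{s\le t}\sum_i p_s(i)\,I(C,C'|X_s,i),$$
$$\Delta_t=\max_{s\le t}\max_{C'\ne C}\bigl(d_s(C,C')-Z_s(C')\bigr)^+ .$$

*Definition 3.3 (Admissible Plans):* A plan is admissible if $\mathsf E_C\Delta_t=o(\log t)$ and $\mathsf E_Cn_t=o(t^\alpha)$ for all $\alpha>0$. Define
$$\kappa(C)=\inf_{\text{admissible plans}}\ \limsup_{t\to\infty}\frac{\mathsf E_C n_t}{\log t}.$$

Cost and information are linear in the plan, and the demand does not depend on it. Choosing a plan is therefore a covering problem, in which $C$ is known and nothing is learned from rewards.

The *myopic plan* puts all its mass on $M_C(X_t)$. It costs nothing, and we denote its information by $F_t(C')$.

*Definition 3.4 (Self-Revealing Configurations):* A regular $C$ is self-revealing if, for some $\eta>1$,
$$\mathsf E_C\sup_t\max_{C'\neq C}\bigl(\eta\, d_t(C,C')-F_t(C')\bigr)^+<\infty. \tag{1}$$

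In this case the myopic plan is admissible and $\kappa(C)=0$.

- *Example 1:* Mix the myopic plan with the uniform distribution, giving the latter weight $\min\{1,1/(\underline I t)\}$. The shortfall is bounded. Hence admissible plans always exist, and $\kappa(C)\le1/\underline I$.
- *Example 2:* Suppose that $C$ can be estimated from the side sequence with summable error probabilities under every configuration, as in Corollary 4.1 of [6]. Then $\mathsf E_Cw_t=\int\min(g_t^C,g_t^{C'})$ is summable. So every regular configuration is self-revealing.
- *Example 3:* In the two-armed model, let $\tau_k(x)$ be the time of the $k$th occurrence of $x$. The recurrence assumption of [6] gives $\mathsf E\tau_k(x)=O(k)$. If $C$ is regular and each arm is best somewhere, then $F_t(C')\ge a\min_xN_x(t)$ for some $a>0$. Moreover,
$$\sup_t\bigl(2\log(1+t)-aN_x(t)\bigr)\le2\log\sum_{k\ge0}\tau_{k+1}(x)e^{-ak/2}.$$
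The right side is nonnegative and has finite mean by Jensen's inequality. So $C$ is self-revealing.

## IV. ARBITRARY SIDE PROCESSES

### A. Lower Bound

*Theorem 4.1:* For every rule and every regular $C$, there is a plan for $C$ such that, for all $t$,
$$\mathsf E_Cn_t=\mathsf E_CT_{inf}(t),\qquad \mathsf E_C\Delta_t\le\log\Bigl(1+2\sum_{B\in\mathcal C}\mathsf E_BT_{inf}(t)\Bigr).$$
If the rule is uniformly good, this plan is admissible.

The plan is obtained by averaging the rule over its rewards. The proof, in Appendix I, applies a change of measure to a bounded statistic, as in [16]. It does so conditionally on the side sequence, so the demand must be met along each path and not only on average.

### B. Scheme for Following the Plans

Choose a plan $p^B$, with cost $n^B_t$, for each $B\in\mathcal C$. Define
$$L_t(B,B')=\sum_{s\le t}\log\frac{f_B(Y_s^{\phi_s}|X_s,\phi_s)}{f_{B'}(Y_s^{\phi_s}|X_s,\phi_s)},$$
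$$q_t(B,B')=1+d_t(B,B')+2\log\bigl(1+d_t(B,B')\bigr)+2\log(1+n_t^B).$$
After seeing $X_t$, proceed as follows.

- *Step 1:* Let the *leader* $\hat C_t$ maximize the likelihood of the past rewards.
- *Step 2:* Call the round an *alarm* if $L_{t-1}(\hat C_t,B)<q_t(\hat C_t,B)$ for some $B\ne\hat C_t$. Otherwise call it *quiet*.
- *Step 3:* At the $k$th alarm, with probability $k^{-1/2}$, make a *forced pull* of a uniformly chosen arm. In all other cases draw the arm from $p_t^{\hat C_t}$.

Sampling according to the design of the likelihood leader goes back to Chernoff [17]. Combining it with tests and sparse forced sampling is standard [2], [3], [8], [11]. Here the threshold follows the demand rather than $\log t$. Also, the plan continues during most alarms, because an opportunity displaced by a forced pull may never return.

*Theorem 4.2:* If all the plans are admissible, the scheme is uniformly good and
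$$\mathsf E_CT_{inf}(t)\le\mathsf E_Cn_t^C+o(\log t)\qquad\text{for every }C .$$
If $C$ is self-revealing and $p^C$ is myopic, then $\sup_t\mathsf E_CT_{inf}(t)<\infty$.

A slightly larger threshold gives up the last conclusion in exchange for an error bound that is uniform over side processes.

*Proposition 4.1:* Suppose U2 holds with $\lambda$ proportional to $\epsilon$, as it does for Gaussian rewards. Add $2\log(1+\log t)$ to every threshold $q_t$. If $C$ is regular and $\mathsf E_Cn^C_t\le c_1(1+\log t)$ for all $t$, then
$$\mathsf E_CT_{inf}(t)\le\mathsf E_Cn^C_t+\frac2{\underline I}\,\mathsf E_C\Delta_t+c\sqrt{1+\log t}\qquad\text{for all }t.$$
The constant $c$ depends only on $c_1$ and the reward family.

Both statements are proved in Appendix II.

### C. Asymptotic Tightness

The following is the main result. It is proved in Appendix III.

*Theorem 4.3 (Asymptotic Tightness):* Assume U1 and U2, and let the laws $\{G_C\}$ be arbitrary.

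1. Let a function $r_C(t)$ be given for each regular $C$. There is a uniformly good rule with
$$\mathsf E_CT_{inf}(t)\le r_C(t)+o(\log t)\quad\text{for all regular }C$$
if and only if each regular $C$ has an admissible plan with $\mathsf E_Cn_t\le r_C(t)+o(\log t)$.
2. At every regular $C$, every uniformly good rule satisfies
$$\limsup_{t\to\infty}\frac{\mathsf E_CT_{inf}(t)}{\log t}\ge\kappa(C).$$
3. One uniformly good rule attains equality at every regular $C$ and has bounded $\mathsf E_CT_{inf}(t)$ at every self-revealing $C$.

Part 1 says that there is no first-order tradeoff between configurations. There can be one between horizons, as Section VII shows. This is why the theorem describes whole curves, and why part 2 uses an upper limit.

*Note 1:* Condition (1) is nearly necessary. If a rule has bounded expected inferior sampling time at all configurations, then Theorem 4.1 and the inequality $Z_t\le F_t+\bar In_t$ give (1) with $\eta=1$ at every regular $C$.

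*Note 2:* Suppose the side law does not depend on $C$ and is known only to lie in some class, such as the class of all deterministic sequences. Neither the plan of Theorem 4.1 nor the construction of the scheme from given plans uses that law. Theorems 4.1 and 4.2 therefore still hold, with uniform goodness and admissibility required under each law in the class.

## V. STEADY RATES

### A. Formulation

Let $\mathbf X$ be finite and $C$ regular. Assume that the following limits hold in $\mathsf P_C$-probability, with constant right sides.

- *Supply (S1):* For each $x$ there is $\nu_x\in[0,\infty]$ such that $(N_x(t)-N_x(t^a))/\log t\to(1-a)\nu_x$ for all $a\in[0,1)$.
- *Demand (S2):* For each $C'\neq C$, $d_t(C,C')/\log t\to\delta(C')$.

### B. The Optimal Constant

*Theorem 5.1:* Under S1 and S2, $\kappa(C)$ is the minimum of $\sum_x\sum_{i\ne M_C(x)}u(x,i)$ over $u\ge0$ subject to
$$\sum_iu(x,i)\le\nu_x\quad\forall x,\qquad \sum_{x,i}u(x,i)I(C,C'|x,i)\ge\delta(C')\quad\forall C'\ne C. \tag{2}$$
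Moreover, the lower bound in Theorem 4.3 holds with $\liminf$ in place of $\limsup$.

The proof is in Appendix IV.

To recover Theorem 7.2 of [6], note that $\mathsf E\tau_k(x)=O(k)$ implies $\log N_x(t)/\log t\to1$ in probability, by Markov's inequality. Hence every $\nu_x$ is infinite. Also $\delta(C')=1$ if $M_C(x)$ is inferior under $C'$ at some $x$, and $\delta(C')=0$ otherwise.

If arm 2 is always best, the alternatives that change $\theta_2$ are covered at no cost. The remaining constraints give
$$\frac1{\kappa(C)}=\max_{\sigma}\ \min_{\theta:\ \exists x,\ \mu_\theta(x)>\mu_{\theta_2}(x)}\ \sum_x\sigma(x)I(\theta_1,\theta|x),$$
where $\sigma$ ranges over distributions on $\mathbf X$. For i.i.d. side observations this mixed value is an instance of [2], [3]. Under the saddle-point assumption it equals the constant $K_{C_0}$ of [6]. (We read that assumption as stated in [5], with the same set of $\theta$ on both sides.) The bounded case of Theorem 7.2 is Example 3.

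## VI. TWO SIDE VALUES

### A. Formulation

Consider the two-armed model with $\mathbf X=\{1,2\}$. Let $C=(\theta_1,\theta_2)$ be regular with $M_C(x)=x$. An evenly distributed side sequence would give bounded inferior sampling time here.

For an arm $i$, write $j=3-i$ and $\Theta_i=\{\theta:\mu_\theta(j)>\mu_{\theta_j}(j)\}$. Define
$$A_i(t)=\max_{s\le t}\ \max_{\theta\in\Theta_i}\ \frac{\bigl(\log(1+N_j(s))-I(\theta_i,\theta|i)\,N_i(s)\bigr)^+}{I(\theta_i,\theta|j)},$$
with $A_i=0$ if $\Theta_i$ is empty.

### B. The Optimal Curve

*Theorem 6.1:* Let the side law be arbitrary but the same for all configurations. Every uniformly good rule satisfies
$$\mathsf E_CT_{inf}(t)\ge\mathsf E\{A_1(t)+A_2(t)\}-o(\log t),$$
and some uniformly good rule attains this bound up to $o(\log t)$.

The running maximum appears because free information cannot refund pulls that have already been made.

For the rest of this section, suppose $\Theta_1=\{\theta\}$, and put $a=I(\theta_1,\theta|1)$ and $b=I(\theta_1,\theta|2)$. If value 1 never occurred, the optimum would be the Lai–Robbins value $(\log t)/b$.

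*Corollary 6.1:* Let $X_t=1$ when a simple random walk on $\mathbb Z^2$, started at the origin, is at the origin at time $t$, and let $X_t=2$ otherwise. The optimal expected inferior sampling time is
$$\Bigl(\frac{\pi}{\pi+a}+o(1)\Bigr)\frac{\log t}{b}.$$

Both results are proved in Appendix V. Hao, Lattimore and Szepesvári [9] observed that the i.i.d. constant can jump when the probability of a context reaches zero. The constant in Corollary 6.1 lies strictly inside such a jump.

- *Example 4:* Now let the side law depend on the configuration. Take independent $X_t$ with $\mathsf P_B(X_t=1)=\beta_B/(t+\beta_B)$, where $\beta_B>0$. Write $\beta$ and $\beta'$ for the values at $C$ and at $C'=(\theta,\theta_2)$, and put $h=\beta\log(\beta/\beta')-\beta+\beta'$. Almost surely under $C$, $N_1(t)\sim\beta\log t$ and
$$\log(g_t^C/g_t^{C'})=N_1(t)\log(\beta/\beta')+(\beta'-\beta)\log t+O(1)=(h+o(1))\log t .$$
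Thus $\delta(C')=(1-h)^+$. The same computation verifies S2 for the other alternatives, which either have $\delta=0$ or are covered at no cost. Theorem 5.1 gives
$$\kappa(C)=\frac{(1-h-a\beta)^+}{b}.$$
Evidence from the side sequence and from myopic pulls is subtracted from the requirement, and only the remainder is paid for.

## VII. BURSTS

### A. Formulation

Consider the two-armed model with $H_\theta(\cdot|x)=\mathcal N(\theta x,1)$ and $\mathbf X=\{1,z\}$, where $z>1$. Let $\theta_1<\theta_2<\max\Theta$. Let $\theta$ be the smallest parameter above $\theta_2$, and put $b=(\theta-\theta_1)^2/2$.

Fix $\rho>1$ and let $t_k=\lceil\exp(\rho^k)\rceil$. The side sequence equals $z$ on the intervals $[t_k,2t_k]$ and equals 1 elsewhere.

### B. The Optimal Constant

*Theorem 7.1:* In this setting,
$$\kappa(C)=\frac1b\min\Bigl\{1,\frac{\rho}{z^2}\Bigr\}.$$
Some uniformly good rule has $\mathsf E_CT_{inf}(t)\le(1+o(1))(\log t)/(z^2b)$ along the times $t=t_k-1$. If $\rho>z^2$, no such rule attains $\kappa(C)$.

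The proof is in Appendix VI. Information is $z^2$ times cheaper during a burst, but lasting until the next burst takes $\rho$ times the amount currently needed. An evenly distributed sequence would give the smaller constant $1/(z^2b)$.

## VIII. CONCLUSIONS

For a finite family satisfying U1 and U2, the first-order effect of any side process is captured by a covering problem. The side process determines how much evidence is required, when it is required, and when it can be bought. Table II summarizes the results.

TABLE II: SUMMARY OF RESULTS

| Side process | Optimal inferior sampling time |
|---|---|
| Arbitrary, possibly depending on $C$ | Costs of admissible plans, with best constant $\kappa(C)$ |
| Satisfying (1) | Bounded |
| Steady rates | Value of (2), times $\log t$ |
| Two values, best arm changes | $\mathsf E\{A_1(t)+A_2(t)\}+o(\log t)$ |
| Planar random walk | Constant $\pi/((\pi+a)b)$ |
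| Bursts | Constant $\min\{1,\rho/z^2\}/b$ |

We have kept the finite parameter set of [6], so the infinite families treated for i.i.d. contexts in [9]–[12] are not covered. The boundary case $\eta=1$ of (1) is also left undecided.

## APPENDIX I: PROOF OF THEOREM 4.1

We use the Bretagnolle–Huber inequality [18, Lemma 2.6]: for probability measures $P,Q$ and a statistic $U\in[0,1]$,
$$\mathsf E_P(1-U)+\mathsf E_QU\ge\int\min(dP,dQ)\ge\tfrac12e^{-\mathrm{KL}(P,Q)}.$$

Fix a side sequence. Let $p_s(i)$ be the probability that the rule pulls $i$ at time $s$ when it is run on this sequence with rewards drawn from $C$. This depends only on $X_1,\dots,X_s$, so it defines a plan. Since $C$ is regular, $\mathsf E_Cn_t=\mathsf E_CT_{inf}(t)$.

Fix $C'\ne C$, and define $p'_s$ in the same way with rewards drawn from $C'$. Let $P$ and $Q$ be the laws of the two runs up to time $t$. By the chain rule, $\mathrm{KL}(P,Q)=Z_t(C')$. Put
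$$W_t(C')=\sum_{s\le t}\chi_sw_s\,p_s'(M_C(X_s)).$$

If $S_t>0$, take
$$U=S_t^{-1}\sum_{s\le t}\chi_sw_s1\{\phi_s=M_C(X_s)\}.$$
Then $\mathsf E_P(1-U)\le n_t/S_t$ and $\mathsf E_QU=W_t(C')/S_t$. Hence
$$e^{d_t-Z_t(C')}=(1+S_t)e^{-Z_t(C')}\le1+2n_t+2W_t(C').$$
This also holds if $S_t=0$. The right side is nondecreasing in $t$, so
$$\Delta_t\le\log\Bigl(1+2n_t+2\sum_{C'\ne C}W_t(C')\Bigr).$$

Since $w_sg_s^C\le g_s^{C'}$,
$$\mathsf E_CW_t(C')\le\sum_{s\le t}\mathsf E_{C'}\{\chi_s\,p'_s(M_C(X_s))\}\le\mathsf E_{C'}T_{inf}(t).$$
Jensen's inequality gives the stated bound. For a uniformly good rule this bound is $o(\log t)$, so the plan is admissible. ∎

## APPENDIX II: PROOFS OF THEOREM 4.2 AND PROPOSITION 4.1

Let $C$ be the true configuration, and let $n_t,Z_t,\Delta_t$ refer to its plan. Conditional statements below are given the entire side sequence and the past play.

Let $\gamma_t=k^{-1/2}$ if round $t$ is the $k$th alarm, and $\gamma_t=0$ if it is quiet. Put $\Gamma_t=\sum_{s\le t}\gamma_s$. The expected number of forced pulls up to $t$ is $\mathsf E_C\Gamma_t$.

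Let $V_t(C')$ be the sum over $s\le t$ of the conditional means of $I(C,C'|X_s,\phi_s)$. By U1,
$$V_t(C')\ge\underline I\,\Gamma_t. \tag{3}$$

**1) Concentration.** Fix $\epsilon\in(0,1/2]$. Choose $\lambda\le\epsilon/\bar I$ for which U2 holds with $\epsilon/2$. This is possible because, by Jensen's inequality, U2 persists when $\lambda$ decreases.

We have $e^{-y}\le1-(1-\epsilon/2)y$ on $[0,\epsilon]$. So for any probability vector $p$ and numbers $I_i\in[0,\bar I]$,
$$\sum_ip(i)e^{-\lambda(1-\epsilon/2)I_i}\le\exp\Bigl(-\lambda(1-\epsilon)\sum_ip(i)I_i\Bigr).$$
Thus $\exp\{\lambda((1-\epsilon)V_t(C')-L_t(C,C'))\}$ is a supermartingale starting at 1. Define
$$\xi_\epsilon=\max_{C'\ne C}\ \sup_{t\ge0}\bigl((1-\epsilon)V_t(C')-L_t(C,C')\bigr).$$
Ville's maximal inequality gives
$$\mathsf P_C(\xi_\epsilon>y)\le|\mathcal C|e^{-\lambda y}. \tag{4}$$

**2) Alarms with a wrong leader.** If $\hat C_t=B\ne C$, then $L_{t-1}(C,B)\le0$. By (3),
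$$\tfrac12\underline I\,\Gamma_{t-1}\le\xi_\epsilon. \tag{5}$$
After $k$ alarms, $\Gamma\ge\sqrt k$. So at most $1+(2\xi_{1/2}/\underline I)^2$ alarms have a wrong leader. By (4), this number has finite mean.

**3) Quiet rounds with a wrong leader.** Fix $B\ne C$. In this step $\chi_t,w_t,S_t,q_t$ have arguments $(B,C)$.

Given the side sequence, $e^{L_{t-1}(B,C)}$ has mean 1. So round $t$ is quiet with leader $B$ with probability at most $e^{-q_t}$. In such a round, the pull is inferior with probability at most $\chi_t+n^B_t-n^B_{t-1}$. Also
$$e^{-q_t}\le\min\{\psi(S_t),\,(1+n^B_t)^{-2}\},\qquad\psi(y)=\frac1{(1+y)(1+\log(1+y))^2}.$$

Both $\psi(y)$ and $(1+y)^{-2}$ decrease and have integral 1 on $[0,\infty)$. Hence, on every side sequence,
$$\sum_t\frac{n^B_t-n^B_{t-1}}{(1+n^B_t)^2}\le1,\qquad\sum_t\chi_tw_t\psi(S_t)\le1 .$$
Since $g_t^C\le w_t(g_t^B+g_t^C)$,
$$\sum_t\mathsf E_C\{\chi_t\psi(S_t)\}\le(\mathsf E_B+\mathsf E_C)\sum_t\chi_tw_t\psi(S_t)\le2 .$$
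Quiet rounds with leader $B$ therefore contain at most 3 inferior pulls in expectation.

Unforced pulls with leader $C$ contribute at most $\mathsf E_Cn_t$. Combining this with Step 2,
$$\mathsf E_CT_{inf}(t)\le\mathsf E_Cn_t+\mathsf E_C\Gamma_t+O(1), \tag{6}$$
where the constant depends only on the reward family.

**4) Missed opportunities.** Let $\|\cdot\|$ denote total variation distance. Let $J$ be the sum of $\|p_u^{\hat C_u}-p_u^C\|$ over those rounds $u$ that are followed, at some later time, by a round with leader $C$. We claim that $J<\infty$ almost surely.

This is clear if $C$ leads only finitely often. Each $e^{L_t(B,C)}$ is a nonnegative martingale, so it converges almost surely. If $C$ leads infinitely often, the limit is at most 1. Since $q_t\ge1$, only finitely many quiet rounds then have leader $B$. By Step 2, only finitely many alarms have a wrong leader. This proves the claim.

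**5) Forced pulls.** In round $u$,
$$V_u(C')-V_{u-1}(C')\ge(1-\gamma_u)\bigl(Z_u(C')-Z_{u-1}(C')\bigr)-\bar I\,\|p_u^{\hat C_u}-p_u^C\|+\underline I\gamma_u .$$
The values $\gamma_u$ exceeding $\epsilon$ sum to at most $2/\epsilon$. Hence, whenever $\hat C_s=C$,
$$V_{s-1}(C')\ge(1-\epsilon)Z_s(C')+\underline I\,\Gamma_{s-1}-\bar I(J+2/\epsilon+1). \tag{7}$$

Let $s\le t$ be the last alarm, so that $\Gamma_t\le\Gamma_{s-1}+1$. (If there is none, $\Gamma_t=0$.) If its leader is wrong, (5) applies. Otherwise, for some $C'$,
$$(1-\epsilon)V_{s-1}(C')\le q_s(C,C')+\xi_\epsilon. \tag{8}$$
Using (5), or (7) and (8), we obtain in all cases
$$\tfrac12\underline I(\Gamma_t-1)\le Q_t+\xi_\epsilon+\bar I(J+2/\epsilon+1), \tag{9}$$
where
$$Q_t=\max_{s\le t}\max_{C'\neq C}\bigl(q_s(C,C')-(1-\epsilon)^2Z_s(C')\bigr)^+ .$$
The definition of $q_s$ gives
$$Q_t\le\Delta_t+2\epsilon\log(1+t)+1+2\log(1+\log(1+t))+2\log(1+n_t). \tag{10}$$
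Using (3) in place of (7) also gives
$$\tfrac12\underline I(\Gamma_t-1)\le1+5\log(1+t)+\xi_{1/2}. \tag{11}$$

**6) Proof of Theorem 4.2.** For an admissible plan, both $\Delta_t$ and $\log(1+n_t)$ are $o(\log t)$ in mean. The variables $J$ and $\xi_\epsilon$ are finite, and the scheme does not depend on $\epsilon$. So (9) and (10) show that $\Gamma_t/\log t\to0$ in probability. By (11) and dominated convergence, $\mathsf E_C\Gamma_t=o(\log t)$. Now (6) gives the first assertion, including uniform goodness.

Next let $C$ be self-revealing with the myopic plan. In a quiet round, $\|p_u^{\hat C_u}-p_u^C\|$ is the conditional probability of an inferior pull. Steps 2 and 3 therefore give $\mathsf E_CJ<\infty$.

Choose $\epsilon$ with $1+\epsilon\le\eta(1-\epsilon)^2$. Since $n_s=0$, we have $q_s\le(1+\epsilon)d_s+c_\epsilon$ for a constant $c_\epsilon$. Then (1) gives $\mathsf E_C\sup_tQ_t<\infty$. Boundedness follows from (9) and (6). ∎

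**7) Proof of Proposition 4.1.** With the larger thresholds, (6) and (9) remain valid, and (10) gains the term $2\log(1+\log t)$.

We have
$$\|p_u^{\hat C_u}-p_u^C\|\le\bigl(1-p_u^{\hat C_u}(M_C(X_u))\bigr)+(n_u-n_{u-1}).$$
Given the side sequence, round $u$ is now quiet with a wrong leader with probability at most $|\mathcal C|(1+\log u)^{-2}$. By Steps 2 and 3 and summation by parts,
$$\mathsf E_CJ\le O(1)+|\mathcal C|\sum_u\frac{\mathsf E_C(n_u-n_{u-1})}{(1+\log u)^2}=O(1).$$

Take $\epsilon=\tfrac12(1+\log t)^{-1/2}$. By (4), $\mathsf E_C\xi_\epsilon=O(1/\epsilon)$. By Jensen's inequality, $\mathsf E_C\log(1+n_t)\le\log(1+c_1(1+\log t))$. Taking expectations in (9) and (10) and substituting in (6) proves the bound. None of the constants depends on the side laws. ∎

## APPENDIX III: PROOF OF THEOREM 4.3

Parts 1 and 2 follow from Theorems 4.1 and 4.2, with the plan of Example 1 assigned to nonregular configurations. For part 3, assign the myopic plan to each self-revealing configuration. It remains to show that the infimum $\kappa=\kappa(C)$ is always attained.

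Choose plans $p^k$ and times $T_k$ such that, for $t\ge T_k$,
$$\mathsf E_Cn_t^k\le(\kappa+1/k)\log t,\qquad\mathsf E_C\Delta_t^k\le(\log t)/k.$$
An abrupt switch between these plans would forfeit information that the new plan buys in advance. We therefore interpolate slowly.

Let $s_j=2^{2^j}$. Take a nondecreasing function $\zeta(t)\to\infty$ with $\zeta(1)=1$ that changes only between $s_j$ and $s_j+1$, by amounts $\epsilon_j\to0$. Put
$$\omega_k(t)=(1-|\zeta(t)-k|)^+,\qquad p_t=\sum_k\omega_k(t)\,p^k_t .$$
Let $\zeta$ grow so slowly that $T_k\le s_j$ whenever $\omega_k$ changes at $s_j$. Define
$$R_t=\sum_{j:\,s_j<t}\ \sum_k|\omega_k(s_j+1)-\omega_k(s_j)|\,n^k_{s_j}.$$
Since $\log s_j$ grows geometrically,
$$\mathsf E_CR_t\le2(\kappa+1)\sum_{j:\,s_j<t}\epsilon_j\log s_j=o(\log t).$$

The increments of $n_t$ and of $Z_t-F_t$ are linear in the plan, and $|Z_t^k-F_t|\le\bar In_t^k$. Summation by parts gives, for $s\le t$,
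$$n_t\le\sum_k\omega_k(t)n_t^k+R_t,\qquad d_s(C,C')-Z_s(C')\le\sum_k\omega_k(s)\Delta^k_t+\bar IR_t .$$
The first inequality yields $\mathsf E_Cn_t\le(\kappa+o(1))\log t$.

Fix $a\in(0,1)$. Times $s\le t^a$ contribute at most $\log(1+t^a)$ to $\Delta_t$. On $[t^a,t]$, the function $\zeta$ varies by $o(1)$. So for large $t$ at most three indices $k$ have positive weight there. These indices tend to infinity and satisfy $T_k\le t$. The second inequality then gives
$$\mathsf E_C\Delta_t\le(a+o(1))\log t.$$
Since $a$ is arbitrary, the plan is admissible and attains $\kappa$. ∎

## APPENDIX IV: PROOF OF THEOREM 5.1

At least one $\nu_x$ is infinite, because $\sum_xN_x(t)=t$. By U1, program (2) is therefore feasible for all demands and all nonnegative values of the finite capacities. Its value is a piecewise linear, continuous function of these data. Let $v$ be its value at the given data.

**Lower bound.** Take an admissible plan. The total masses it assigns to the pairs $(x,i)$ up to time $t$, divided by $\log t$, satisfy (2) after two replacements: each finite $\nu_x$ becomes $N_x(t)/\log t$, and $\delta(C')$ becomes $(d_t(C,C')-\Delta_t)/\log t$. These data converge in probability to the original ones. Continuity and Fatou's lemma give $\liminf\mathsf E_Cn_t/\log t\ge v$. Theorem 4.1 transfers this bound to rules.

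**Upper bound.** Let $u$ solve (2). Put $\alpha(x,i)=u(x,i)/\nu_x$ if $0<\nu_x<\infty$, $\alpha(x,i)=0$ if $\nu_x=0$, and $\alpha(x,i)=1/m$ if $\nu_x=\infty$.

When $X_t=x$, give each inferior arm $i$ the largest mass, not exceeding $\alpha(x,i)$, that keeps the total for $(x,i)$ at most $u(x,i)\log t$. Give the rest to the best arm, which thus receives at least $\alpha(x,M_C(x))$. Then $n_t\le v\log t$.

Fix an inferior pair $(x,i)$. Let $s\le t$ be the last time at which its total equals $u(x,i)\log s$. Such a time exists, since $s=1$ qualifies. Its total at time $t$ is
$$u(x,i)\log s+\alpha(x,i)\bigl(N_x(t)-N_x(s)\bigr).$$
Locate $s$ between consecutive points of the grid $t^{j/k}$, $0\le j\le k$. Applying S1 and then letting $k\to\infty$ shows that this total is at least $(u(x,i)-o(1))\log t$ in probability. The same bound for the best arm follows directly from S1.

Hence $Z_t(C')\ge(\delta(C')-o(1))\log t$ in probability. Both $d_t$ and $Z_t$ are nondecreasing, so S2 and the same grid give $\Delta_t/\log t\to0$ in probability. Since $\Delta_t\le\log(1+t)$, the plan is admissible. ∎

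## APPENDIX V: PROOFS OF THEOREM 6.1 AND COROLLARY 6.1

**Theorem 6.1.** For a plan, let $u_i(t)$ be the total mass given to arm $i$ at value $j=3-i$. Then $n_t=u_1(t)+u_2(t)$. If $C'$ changes only $\theta_i$, to $\theta$, then
$$Z_s(C')=I(\theta_i,\theta|i)\bigl(N_i(s)-u_j(s)\bigr)+I(\theta_i,\theta|j)\,u_i(s), \tag{12}$$
$$0\le d_s(C,C')-1\{\theta\in\Theta_i\}\log(1+N_j(s))\le\log(1+N_i(s)). \tag{13}$$
These imply $u_i(t)\ge A_i(t)-c\Delta_t$ for a constant $c$. The lower bound follows from Theorem 4.1.

For the upper bound, when $X_t=j$ give arm $i$ the mass $\min\{1/2,\,A_i(t)-u_i(t-1)\}$. The process $A_i$ increases only at occurrences of $j$, and by $O(1/k)$ at the $k$th one. Hence, with deterministic constants,
$$A_i-O(1)\le u_i\le A_i,\qquad u_j\le\min\{N_i/2,\ c\log(1+N_i)\}.$$

Let $s\le t$, and let $C'$ change only $\theta_i$. If $I(\theta_i,\theta|i)N_i(s)\ge2\log(1+t)$, then (12) gives $Z_s(C')\ge d_s(C,C')$. Otherwise (12) and (13) give
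$$d_s(C,C')-Z_s(C')\le O\bigl(1+\log(1+N_i(s))\bigr)=O(\log\log t).$$
If $C'$ changes both parameters, $Z_s(C')$ grows linearly in $s$, and the shortfall against $C'$ is bounded. So the plan is admissible, and Theorem 4.2 applies. ∎

**Corollary 6.1.** The times $D_0,D_1,\dots$ between successive visits to the origin are i.i.d. The Dvoretzky–Erdős estimate (see [19]) states that $\mathsf P(D_0>n)\sim\pi/\log n$.

Since $\mathsf EN_1(t)=O(\log t)$, Jensen's inequality gives $\mathsf EA_2(t)=O(\log\log t)$. Since $N_2(s)\ge s/2$,
$$bA_1(t)=W_t+O(1),\qquad W_t=\max_{s\le t}\bigl(\log s-aN_1(s)\bigr)^+ .$$

Fix $y\in(0,1)$. We have $N_1(s)\le k$ exactly when $s<D_0+\dots+D_k$. So $W_t\le y\log t$ exactly when
$$D_0+\dots+D_k\le1+t^ye^{ak}\qquad\text{for all integers }0\le k<(1-y)(\log t)/a .$$
This event implies that $D_k\le1+t^ye^{ak}$ for all these $k$. It is implied by $D_k\le(1-e^{-a})t^ye^{ak}$ for all these $k$. By independence, each of the two bounding events has probability
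$$\prod_k\Bigl(1-\frac{\pi+o(1)}{y\log t+ak}\Bigr)\longrightarrow\exp\Bigl(-\int_0^{(1-y)/a}\frac{\pi\,dv}{y+av}\Bigr)=y^{\pi/a},$$
where the $o(1)$ is uniform in $k$. Since $0\le W_t\le\log t$,
$$\frac{\mathsf EW_t}{\log t}\to\int_0^1(1-y^{\pi/a})\,dy=\frac{\pi}{\pi+a}.$$
Theorem 6.1 completes the proof. ∎

## APPENDIX VI: PROOF OF THEOREM 7.1

For a plan of cost $O(\log t)$, the information against any alternative that changes $\theta_2$ grows linearly. Among the other alternatives, those with nonzero demand have demand $\log(1+t)$, and $(\theta,\theta_2)$ is the hardest at both side values. Against it, arm 1 yields information $b$ at value 1 and $z^2b$ at value $z$.

**Upper bound.** One admissible plan gives arm 1 the mass $\min\{1,1/(bt)\}$ at every time $t$. Its constant is $1/b$.

A second plan uses arm 1 only in bursts. For all large $k$, it raises its total to $\rho^{k+1}/(z^2b)$ during burst $k$. Its shortfall is bounded and its constant is $\rho/(z^2b)$. At $t=t_k-1$ its cost is $(1+o(1))(\log t)/(z^2b)$. Theorem 4.2 turns either plan into a rule.

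**Lower bound.** For an admissible plan, let $\rho^ku_k$ and $\rho^kv_k$ be the total masses given to arm 1 at values 1 and $z$ by time $2t_k$. Admissibility at time $t_{k+1}-1$ gives
$$b\,u_{k+1}+(z^2b/\rho)\,v_k\ge1-o(1). \tag{14}$$
If $\limsup n_t/\log t<c$, then $u_k+v_k\le c$ for large $k$. Averaging (14) over $k$ gives $bc\max\{1,z^2/\rho\}\ge1$. This determines $\kappa(C)$.

Finally, suppose a uniformly good rule has the stated performance along $t_k-1$. Its plan from Theorem 4.1 satisfies
$$u_{k+1}+v_k/\rho\le(1+o(1))/(z^2b).$$
Together with (14), this forces $u_k\to0$ and $v_k\to\rho/(z^2b)$. The constant of the rule is then at least $\rho/(z^2b)$, which exceeds $\kappa(C)$ when $\rho>z^2$. ∎
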